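# Buffer Dimensioning Is Undecidable for a Single FCFS Queue with Poisson Arrivals and Admission Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider one server, independent Poisson streams and class-dependent exponential service times. A class-$\ell$ job is admitted when fewer than $n\theta_\ell$ jobs are present. Under preemptive LCFS the loss probability of this queue has an elementary limit as $n\to\infty$.

We prove that under FCFS **the large-buffer behavior can reproduce the run of any Turing machine**. From the machine one computes rational rates and integers $\theta_\ell$. The stationary loss probability then gives, up to a vanishing error, the fraction of its first $\lfloor\log_{256}n\rfloor$ steps that the machine spends in a chosen set of states. It is therefore undecidable whether some $n$ meets a given loss target, even with a promised margin and a fixed number of classes. There are also fixed queues whose loss probability has no limit, or a non-computable limit. The queues constructed have many classes and an offered load above one.

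## 1 Introduction

A basic task in performance evaluation is to find a buffer size that keeps the loss probability below a target. When several classes share a buffer, it is common to give each class its own admission threshold. This rule is known as trunk reservation or partial buffer sharing [11, 12].

Van Houdt [18] introduced colored Markov-modulated fluid queues to analyze such systems under preemptive LCFS. His method allows marked Markovian arrivals and phase-type services, and takes time linear in the largest threshold. He uses it to plot the loss probability as the thresholds grow proportionally. A Brownian version appears in [3]. Both papers rely on the colors forming a stack. As noted in [18], the usual methods for multi-class FCFS queues fail once the capacity is finite.

One might hope that the FCFS queue at least has computable large-buffer asymptotics. We show that this is false, **even for Poisson arrivals and exponential service times**. The model has no modulating chain, routing or scheduling decisions, and its Markov chain is finite for every buffer size.

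The closest earlier results concern systems with many queues or coordinates. Gamarnik [7] proved that exact stationary probabilities of constrained random walks in $\mathbb Z_+^d$ cannot be computed. Gamarnik and Katz [8] proved that stability is undecidable for multi-class networks with priorities and deterministic arrival and service times. Optimal network control is EXP-complete [14], and stationarity of signed Hawkes processes is undecidable [2]. We know of no earlier undecidability result for a single FCFS queue.

Several ideas are borrowed. The simulation of Turing machines by piecewise affine maps is from [10, 13], and we use the stack encoding of [16]. Noise limits what such maps can compute [1, 4], which is the main obstacle here. We overcome it with a timer based on the logarithmic time that small noise needs to leave an unstable point, as in [17]. Non-convergent and non-computable limit measures are known in other settings [6, 15].

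Section 2 defines the queue and Section 3 states the results. Sections 4 and 5 show that its fluid model can execute a general third-order recursion. Section 6 chooses the recursion, and Section 7 proves the main theorem. Section 8 concludes. Two estimates are proved in the appendices.

## 2 The threshold queue

A *threshold queue* with $L$ classes has the following properties:

- Class-$\ell$ jobs arrive according to a Poisson process with rate $a_\ell>0$ and have exponential service times with mean $b_\ell>0$. All of these are independent.
- There are thresholds $\theta_1>\dots>\theta_L>0$. At scale $n$, a class-$\ell$ job is admitted if it finds fewer than $n\theta_\ell$ jobs of any class, and is lost otherwise.
- One server works in FCFS order.

In the notation of [18], this is the M[L]/M[L]/1/N[L]/FCFS queue with $N_\ell=n\theta_\ell$. We call it *rational* if the $a_\ell,b_\ell$ are rational and the $\theta_\ell$ are integers. Let $P_n$ be the long-run fraction of all jobs that are lost. For a rational queue, each $P_n$ is a rational number that can be computed.

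Let $q$ be the queue length divided by $n$. *Zone* $j$ is the interval $\theta_{j+1}\le q<\theta_j$, with $\theta_{L+1}=0$. The job rate, work rate and mean job size admitted in zone $j$ are
$$\lambda_j=\sum_{\ell\le j}a_\ell,\qquad \rho_j=\sum_{\ell\le j}a_\ell b_\ell,\qquad M_j=\rho_j/\lambda_j .$$
Set $\lambda_0=\rho_0=0$. Any two strictly increasing positive sequences $(\lambda_j)$ and $(\rho_j)$ come from a threshold queue.

**Remark 1.** Under preemptive LCFS the transition graph is a tree, so the chain is reversible [9]. The queue length distribution is then geometric with ratio $\rho_j$ within zone $j$. If $j$ is the first index with $\rho_j>1$, the throughput converges to $\lambda_{j-1}+(1-\rho_{j-1})/b_j$. If there is no such index, the loss probability tends to zero.

## 3 Large-buffer behavior of the FCFS threshold queue

A *machine* is a deterministic one-tape Turing machine with a binary alphabet, a finite input and a set of *marked* states. It moves its head at every step and never stops. Halting is modeled by an idle state that is never left. Let $\mu(t)$ be the fraction of the first $t$ steps taken from marked states.

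**Theorem 1.** *From any machine one can compute a rational threshold queue and rationals $\alpha_0,\alpha_1>0$ such that*
$$\frac1{1-P_n}=\alpha_0+\alpha_1\,\mu\big(\lfloor\log_{256}n\rfloor\big)+o(1),\qquad n\to\infty. \tag{1}$$
*The number of classes depends only on the number of states of the machine. Given the machine and a rational $\varepsilon>0$, one can compute a scale beyond which the error in (1) is below $\varepsilon$.*

The proof is completed in Section 7.

**Corollary 1.** *There is an $L$ for which the following problem is undecidable: given a rational threshold queue with $L$ classes and a rational $p$, is $P_n\le p$ for some $n$? It remains undecidable if one is also given a rational $\varepsilon>0$, with the promise that $P_n$ converges and that either $\lim P_n\le p-\varepsilon$, or $P_n\ge p+\varepsilon$ for all $n\ge1$.*

*Proof.* Fix a universal machine and mark all states except the idle one. For a given input, put $p_i=1-1/(\alpha_0+i\alpha_1)$ for $i=0,1$. Let $p=(p_0+p_1)/2$ and $\varepsilon=(p_1-p_0)/4$.

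If the machine halts, then $P_n\to p_0$. Otherwise $\mu\equiv1$ and $P_n\to p_1$. We can compute an $n_0$ such that, in the second case, $P_n\ge p+\varepsilon$ for all $n\ge n_0$. Multiply the thresholds by $n_0$. ∎

In particular, no computable function of the instance bounds the smallest sufficient buffer when one exists.

**Corollary 2.** *There is a rational threshold queue for which $P_n$ does not converge. There is another for which $P_n$ converges to a non-computable number.*

*Proof.* Let $r_i\in[0,1]$ be multiples of $4^{-i}$, computable in time $2^{O(i)}$. In stage $i$, a machine lays out $4^i$ cells and flags a fraction $r_i$ of them. It sweeps across them $2^{2^i}$ times, using marked states exactly for the flagged cells. An adjacent binary counter costs $O(1)$ amortized steps per sweep. The preparation of a stage and any single sweep take a vanishing fraction of the elapsed time.

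If $r_i$ alternates between $0$ and $1$, then $\mu(t)$ has both as limit points. Now let $r_i=\sum4^{-e}$, summed over the programs $1\le e\le i$ that halt within $i$ steps. Then $\mu(t)$ converges to the non-computable number $\lim r_i$. Apply (1). ∎

## 4 The FCFS colored fluid model

Number the jobs consecutively, and divide numbers and times by $n$. Let $W(p)$ be the total work of the fluid up to position $p$. Its derivative, the *density*, acts as a color: it records where the fluid was admitted.

Let $A(t)$ and $D(t)$ be the positions of the tail and the head, and let $B(t)$ be the initial work plus the admitted work. The fluid equations are
$$q=A-D,\qquad W(A(t))=B(t),\qquad W(D(t))=t,\qquad (A',B')=(\lambda_j,\rho_j)\ \text{ inside zone } j. \tag{2}$$
At $q=\theta_j$, the pair $(A',B')$ is a convex combination of $(\lambda_{j-1},\rho_{j-1})$ and $(\lambda_j,\rho_j)$.

### 4.1 The zones

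We use two large integers $\beta$ and $R$. Until Section 7 the thresholds may be rational.

- Zones 1 and 2 have $b_1=1/4$, $b_2=\beta$, $\lambda_1=1/(R(\beta-1/4))$ and $\lambda_2=1/(100\beta)$. Thus $\rho_2=1/100-1/R$.
- Each zone $j\ge3$ has $M_j=R(\beta-m_j)$ with $m_j\in[1/2,1]$. The zone and its fluid are *blank* if $m_j=1$.
- Zones $3$, $4$, $L-1$ and $L$ are blank, with $\lambda_3=1/(2\beta)$ and $\lambda_L=5$.
- Zones $4,\dots,L-1$ form the *layer*. There the numbers $\kappa_j=\lambda_j/(1-\lambda_j)$ increase strictly within $[\kappa_*,2\kappa_*]$, where $\kappa_*\ge1600$.
- We have $\theta_3=c\in(6,8)$, $\theta_4=c-1/2$, $\theta_2-c\in(49,51)$ and $\theta_1=\theta_2+1$. The layer has total width $d_{\max}<1/100$.

The parameters are chosen in this order: the $\kappa_j$ and $m_j$, then $\beta$, then $R$, and finally the thresholds. Take $\beta\ge20$ with $(\beta-1)(\lambda_j-\lambda_{j-1})\ge5$ for all $j\ge4$. Then, for these $j$,
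$$\rho_j-\rho_{j-1}\ge R\big(\beta(\lambda_j-\lambda_{j-1})-\lambda_j\big)\ge R(\lambda_j-\lambda_{j-1}).$$
The outer inequality also holds for $j=3$. So these rates define a threshold queue in which $b_\ell\ge R$ for $\ell\ge3$. We call these classes *heavy*, and classes 1 and 2 *light*. All lower bounds that we impose on $R$ depend only on $\beta$. They include $R>\beta$ and $M_2\ge\beta/2$.

### 4.2 Cycles and words

Let $\mathcal X$ be the set of contents $W$ on $[0,2c]$ with $W(0)=0$ and density in $[1/4,\max_\ell b_\ell]$, and with density at most $\beta$ on $[c,2c]$. We use the supremum norm.

Each $W\in\mathcal X$ gives a unique solution of (2). Indeed, the admitted rate is nonincreasing in $q$, so $q$ is uniquely determined by $D$ [5]. Since $D'\le4<\lambda_L$, we have $q\ge\theta_L>5$. The workload therefore exceeds $5/4$, and the solution on $[0,t]$ determines $D$ on $[0,t+1]$.

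A *cycle* starts with $q=2c$ and ends when $q$ returns to $2c$ after visiting $c-1/4$. Let $\Gamma W$ be the content at its end. For every $W\in\mathcal X$ the cycle proceeds as follows.

- As $A\ge2c$ and $A$ increases whenever $q<\theta_1$, we have $q>c$ until $D=c$.
- From then on, and until the first fluid admitted below $c$ reaches the head, the density served is at most $\beta$. Hence $dq/dD\le\lambda_3\beta-1=-1/2$ whenever $q>\theta_4$. So $q$ falls through $c$ to $\theta_4$, and stays at or below $\theta_4$ for the rest of this period. Crossing zone 3 takes time at least $1/8$.
- The head now meets a blank run of length at least $\lambda_3/8$. Then $q$ rises at speed at least $\lambda_2/2$ through $c$ and $2c$, and on to $\theta_2$. Only $O(1/R)$ fluid is served during this rise, so for large $R$ the head stays in the blank run.

Thus $\Gamma$ maps $\mathcal X$ to itself, and cycle lengths are bounded. The crossings that define a cycle have speeds bounded away from zero.

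The fluid admitted between the two crossings of $c$ is the *word*. The content $\Gamma W$ consists of the unserved part of the word, followed by fluid of density $M_2$. We measure positions in a word from its front, and write its density as $R(\beta-m(p))$ with $m(p)\in[1/2,1]$. The *charge* of a part of the word is $\int(1-m(p))\,dp$.

Every word has length $c+O(1/R)$. If the rise starts at $\theta_4$, its length is exactly
$$H=c+x_1,\qquad x_1=\frac{1}{2(\lambda_3M_3-1)}.$$

### 4.3 How one word produces the next

The following cycle has four stages.

**Copying.** While the word is served, $q$ stays at $\theta_2$, because $\lambda_1<1/(R(\beta-m))<\lambda_2$. With density $M$ at the head we have $A'=1/M$ and $B'=\rho_1+\beta(A'-\lambda_1)$. The admitted density is therefore
$$\beta-(\beta-1/4)\lambda_1M=\beta-M/R=m .$$
So, apart from a blank prefix, **the word is replaced by a copy with density $m(p)$**.

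**Falling.** The fluid of density $M_2$ is served next and $q$ falls. Then the copy reaches the head. Let $p_c$ be the position in the copy at which $q$ crosses $c$. Put $x_2=(\theta_2-c)/(\lambda_2M_3-1)$. For a word of length $H$ that is blank on $[0,2]$,
$$p_c=x_1+x_2+\frac{\rho_2(\theta_2-c+x_2)-x_2}{1-\lambda_2}.$$
We define $\theta_2$ by making this equal to $1/2$. For large $R$ this gives $\theta_2-c\in(49,51)$, and $p_c\in(0.4,0.6)$ for every word. At the crossing, more than $1/3$ unit of fluid of density $M_2$ lies behind the copy.

**Descent.** Let $d=\theta_4-q$ be the *depth*. Fluid admitted while position $p$ of the copy is served gets position
$$p-d-\tfrac12-p_c \tag{3}$$
in the new word. In a zone $j<L$ we have $dd/dp=1-\lambda_jm(p)>0$. So each zone is crossed at most once. If $q$ reaches $\theta_L$, it stays there and blank fluid is admitted.

Define $\xi(d)$ by $\xi(-1/2)=1/2$ and $\xi'=1/(1-\lambda_j)$ in zone $j$, for $2\le j<L$. Put $\pi(d)=\xi(d)-d-1$. With $\kappa_j=\lambda_j/(1-\lambda_j)$ also for $j=2,3$,
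$$\frac{d\xi}{dp}=1+\kappa_j\,(1-m(p)). \tag{4}$$

Let zone $j$ of the layer have width $g_j$, and let $e_j$ be the charge that is *read*, that is, served, while the zone is crossed. The zone then writes a run with
$$\text{length }\ \kappa_j(g_j-e_j)\qquad\text{and charge }\ \omega_j(g_j-e_j),\qquad \omega_j:=(1-m_j)\kappa_j. \tag{5}$$

**Refill.** After the copy, the density served is $M_2$, and $q$ rises through the layer. A full crossing of zone $j$ writes a run of length $g_j\lambda_jM_2/(\lambda_jM_2-1)\le2g_j$. These runs form the *refill*. Then $q$ stays at $\theta_4$, admitting blank fluid, until the new word reaches the head.

**Lemma 1.**

1. *The successor of any word has length $H$ and charge at most $2\sum_j\omega_jg_j$.*
2. *Suppose a word has length $H$ and charge $E$. Then $0\le\xi-p\le2\kappa_*E$ during its descent through the layer, and the fluid admitted at depth $d$ gets a position in $[\pi(d)-2\kappa_*E,\pi(d)]$.*
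3. *If this word is also blank on $[0,2]$ and $\xi(d_{\max})<H$, then the refill starts at depth $d_{\max}$ and position $H-1-d_{\max}$. It is thus independent of the word.*

*Proof.* Part 1 follows from (5) and the description of the refill. By the choice of $\theta_2$, we have $\xi-p=0$ when the copy reaches the head. By (4), $\xi-p$ is nondecreasing and at most $2\kappa_*E$. It equals $1/2-p_c$ at the crossing of $c$. Parts 2 and 3 now follow from (3). ∎

## 5 Programming the fluid model

Let $\bar G_1,\bar G_2,\bar G_3,\bar O$ be compactly supported piecewise affine functions on $\mathbb R$ with rational data. They may be discontinuous.

**Proposition 1.** *One can compute rational parameters as in Section 4.1, a grid of mesh at most $1/50$ covering the supports, and rationals $\Pi,\tau_0,\tau_1>0$ with the following property. Let $G_j$ and $O$ be the linear interpolants of $\bar G_j$ and $\bar O$ on the grid. There is an affine function $y(W)$ of finitely many values of $W$ such that, for every $W\in\mathcal X$, the numbers $y_k=y(\Gamma^kW)$ satisfy*
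$$y_k=G_1(y_{k-1})+G_2(y_{k-2})+G_3(y_{k-3}),\qquad k\ge10. \tag{6}$$
*For $k\ge10$, the cycle starting from $\Gamma^kW$ serves an amount $\Pi$ and has length*
$$\tau_0+\tau_1\sum_{j=1}^3O_j(y_{k-j}), \tag{7}$$
*where the $O_j$ are Lipschitz functions with sum $O$.*

*Suppose a sufficiently small charge $e\ge0$ is added uniformly on positions $[2,5/2]$ of the word of $\Gamma^{11}W$. Then $y_{11}$ increases by a fixed positive multiple of $e$, and (6) continues to hold for $k\ge12$.*

*The number of zones depends only on a bound for the values and supports of the four functions.*

*Proof.* **Step 1: the rates.** From top to bottom, the layer consists of a blank zone and then
$$U_1,\dots,U_4,\qquad V_1,\dots,V_4,\qquad K_1,\dots,K_4,\qquad T_4,\dots,T_1,$$
each followed by a blank zone. Each $K_i$ is a *bank* of zones numbered $0,\dots,J$, and the others are single zones. A bank will evaluate a function. The zones $V_i$ and $U_i$ will delay its value by one and two cycles.

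Give the first 17 zones of the layer the values $\kappa_*(1+j/100)$, $j=0,\dots,16$. Write $\hat\kappa(Z)$ for the value of zone $Z$ divided by $\kappa_*$. Put $\omega=1/1000$, and define $\bar\varphi_1,\dots,\bar\varphi_4$ by
$$\begin{aligned}
\bar G_1&=\textstyle\sum_i\hat\kappa(V_i)\bar\varphi_i, &\bar G_2&=-\omega\big(\hat\kappa(U_3)\bar\varphi_3+\hat\kappa(U_4)\bar\varphi_4\big),\\
\bar G_3&=\omega^2\bar\varphi_4, &\bar O&=\textstyle\sum_i\bar\varphi_i-\omega(\bar\varphi_3+\bar\varphi_4)+\omega^2\bar\varphi_4 .
\end{aligned} \tag{8}$$
The coefficients are absolute constants. The system is invertible because $\hat\kappa(V_1)\ne\hat\kappa(V_2)$.

Let the integer $\Phi\ge1$ bound the values and supports of the $\bar\varphi_i$. Set $\kappa_*=1600\Phi$ and $J=2000\Phi$. Take a rational $r>1$ with $r^{4J+20}\le3/2$. After the 17th zone, multiply $1+\kappa_j/2$ by $r$ from each zone to the next. All $\kappa_j$ then stay below $2\kappa_*$. Let $\chi_i$ be the value of $1+\kappa_j/2$ in the first zone of $K_i$.

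The grid is given by $\zeta_0=-10\Phi$ and $\zeta_{j+1}-\zeta_j=r^j/100$, so that $\zeta_J\ge10\Phi$. Let $\varphi_i$ be the interpolant of $\bar\varphi_i$. Then (8) also holds without bars. The $m_j$ are fixed as follows:

- Zones $V_3,V_4,U_4$ have $\omega_j=\omega$.
- Zone $j$ of $K_i$ has $\omega_{i,j}=\dfrac{200\chi_i}{\kappa_*r^{i-1}}\big(\Phi-\varphi_i(\zeta_j)\big)$. This lies in $[0,\kappa_*/2]$, so its $m$-value lies in $[1/2,1]$.
- Zones $T_i$ have $m_j=1/2$. All other zones are blank.

Now choose $\beta$ and $R$.

**Step 2: the thresholds.** Let $\gamma=1/(1000\kappa_*)$ and $s=\gamma/100$. Let $\delta>0$ be a sufficiently small rational, and put $l_i=r^{i-1}\delta/(100\chi_i)$. We place the zones from the top down, using $\xi$ as a coordinate.

- $U_i$ is the interval $4+i\gamma\pm3s$.
- $V_i$ has $\xi$-width $2s$, and $\pi=4+i\gamma$ at its center.
- $K_i$ starts at the depth where $\pi$ equals the $\xi$-center of $V_i$. Its zone $j$ has $\xi$-width $l_i\chi_ir^j$. That zone therefore starts at $\xi_i^0+r^{i-1}\delta\zeta_j$ for a constant $\xi_i^0$.
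- $T_4$ starts at $\xi=6.5$ and the layer ends at $\xi=6.75$. The width of $T_i$ is such that its run in the refill has length $l_i$. We call this run *marker* $i$.

Each placement is a linear equation for the width of the preceding blank zone. We have $d_{\max}\le6/\kappa_*$ and $d\pi/d\xi\in[0.99,1]$. So the $V_i$ lie near $\xi=5$ and the $K_i$ near $\xi=6$, with spacings in $[\gamma,1.1\gamma]$.

The intended places of reading are these:

| Run | Read in |
|---|---|
| written by $K_i$ in the descent | $V_i$ |
| written by $V_i$ in the descent | $U_i$ |
| written by $U_i$ in the descent | zone 4 |
| written by $T_i$ in the descent | the blank zone above $K_1$ |
| marker $i$ | $K_i$ or the adjacent blank zones |
| rest of the refill | the blank zone below $K_4$ |

Write the charge of the run of $K_i$ as
$$\sum_{j\in K_i}\omega_jg_j+\frac{\delta}{\kappa_*}(z_i-\Phi). \tag{9}$$
Under the table, (4) and (5) express $\xi-p$ at the start of marker 1 in terms of the $z_i$ of three consecutive words. Let $\eta^0$ be its value when all these $z_i$ vanish. It does not depend on where the $T_i$ are placed, and $|\eta^0|\le s/10$ for small $\delta$.

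We want marker $i$ to start at position $\hat p_i$, where
$$\hat p_1=\xi_1^0-\eta^0,\qquad \hat p_{i+1}=\hat p_i+l_i+\xi_{i+1}^0-\xi_i^0-r^{i-1}\delta(\zeta_1-r\zeta_0). \tag{10}$$
The refill crosses $T_1,\dots,T_4$ in this order. The widths of the three blank zones between them can be chosen to give the differences in (10). Their $\xi$-widths are at most $2\gamma(1+2\kappa_*)<0.005$, so they fit. By Lemma 1(3), the value of $\hat p_1$ then fixes $H\in(6.9,7.1)$. This fixes $c$ and $\theta_2$. All parameters are rational.

**Step 3: the table holds after four cycles, from any content.** For small $\delta$,
$$\sum_j\omega_jg_j\le 10s\omega/\kappa_*+O(\delta)\le s/(80\kappa_*).$$
By Lemma 1(1), the words of $\Gamma^kW$ with $k\ge2$ have length $H$ and charge at most $s/(40\kappa_*)$. We allow the added charge $e$ to be at most this large as well. The bound $2\kappa_*E$ in Lemma 1(2) is then at most $s/10$.

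Hence, for $k\ge3$, each run written in the descent lies within $s/10$ of the $\pi$-image of its zone. In particular, the word is blank on $[0,2]$. For $k\ge4$, Lemma 1(3) shows that the markers start exactly at the $\hat p_i$.

When such a word is read, $0\le\xi-p\le s/10$. So each run from the descent is read within $s/10$ of that $\pi$-image. The first four rows of the table now follow from the chosen widths and from $\gamma=100s$. Marker $i$ is read within $s$ of $K_i$, which gives the fifth row. After marker 4 the refill is blank for a length of at least $0.19/\kappa_*$, and it ends before position $6.1$. This gives the last row. The added charge is read in zone 4.

**Step 4: the recursion.** Let $z_i^{(k)}$ be the value in (9) for the word of $\Gamma^{k+1}W$. For $k\ge4$, the only charge read in $K_i$ is a part of marker $i$, whose total charge is $l_i/2$. Since
$$(l_i/2)\,\omega_{i,j}=(\delta/\kappa_*)\big(\Phi-\varphi_i(\zeta_j)\big),$$
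equation (5) gives $|z_i^{(k)}|\le\Phi$, wherever the marker falls.

Define $y$ by $\xi-p=\eta^0+\delta y$ at the start of marker 1. By (4) and the table, this is an affine combination of the charges in finitely many fixed intervals of the word. One of these is $[2,3.5]$, which includes the added charge. The same formula defines $y(W)$ on all of $\mathcal X$. For $k\ge7$, (5) gives
$$y_k=\sum_i\hat\kappa(V_i)z_i^{(k-1)}-\omega\sum_{i=3,4}\hat\kappa(U_i)z_i^{(k-2)}+\omega^2z_4^{(k-3)}. \tag{11}$$
In particular $|y_k|\le5\Phi$, so $y_k$ lies within the grid.

Marker 1 starts at $\xi=\xi_1^0+\delta y_k$. Suppose marker $i$ starts at $\xi_i^0+r^{i-1}\delta y_k$, a fraction $t$ of the way through zone $j$ of $K_i$. By (4), $\xi$ advances at rate $\chi_ir^j$ there. So a length $(1-t)l_i$ of the marker is read in zone $j$, and the remaining $tl_i$ in zone $j+1$. Therefore
$$z_i^{(k)}=(1-t)\varphi_i(\zeta_j)+t\varphi_i(\zeta_{j+1})=\varphi_i(y_k).$$
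The marker ends at $\xi_i^0+r^{i-1}\delta(ry_k+\zeta_1-r\zeta_0)$. By (10), marker $i+1$ then starts at $\xi_{i+1}^0+r^i\delta y_k$. By induction, $z_i^{(k)}=\varphi_i(y_k)$ for all $i$, and (8) and (11) give (6).

The added charge raises $y_{11}$ by $\kappa_*e/\delta$. For small $e$ it remains within the grid, and the rest of the argument is unchanged.

Finally, for $k\ge4$ the amount served per cycle is $\Pi=\theta_2+c+1/2$. A unit of charge lengthens the service of the word by $R$ and shortens that of its copy by $1$. The total charge of the word is a constant plus $(\delta/\kappa_*)\sum_jO_j(y_{k-j})$ for $k\ge10$, where
$$O_1=\textstyle\sum_i\varphi_i,\qquad O_2=-\omega(\varphi_3+\varphi_4),\qquad O_3=\omega^2\varphi_4.$$
This gives (7) with $\tau_1=(R-1)\delta/\kappa_*$. The constant $\tau_0$ is positive for small $\delta$. ∎

## 6 A recursion that restarts itself

### 6.1 Encoding the machine

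Store the two halves of the tape as stacks with digits $1$ and $3$. A stack with digits $\sigma_1,\sigma_2,\dots$ has value $v=\sum\sigma_i4^{-i}$, as in [16]. The value lies in $[1/3,1/2]$ or $[5/6,1]$ according to the top digit. Pushing $\sigma$ is the map $v\mapsto(\sigma+v)/4$, and popping it is $v\mapsto4v-\sigma$.

One machine step consists of an operation on the left stack followed by one on the right stack. The finite control, including the scanned symbol and the parity, is a *tag* $t\in\{1,\dots,Q\}$. Let $\hat y_0=0$. For $k\ge1$ let $\hat y_k=t_k+v_k$, where $v_k$ is the value of the stack accessed by operation $k$.

The *cells* are $\{0\}$ and the intervals $t+[1/3,1/2]$ and $t+[5/6,1]$. Their $1/10$-neighborhoods are disjoint. We define three functions on these neighborhoods, and set them to zero elsewhere.

- $\bar F_1$ is the next tag. Near $0$ it is $t_1+v_1$.
- $\bar F_2$ is the affine map that gives the updated stack value. Near $0$ it is $v_2$.
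- $\bar O$ is $1$ if the tag belongs to a step from a marked state, and $0$ otherwise.

With $\hat y_1=\bar F_1(0)$, we have $\hat y_k=\bar F_1(\hat y_{k-1})+\bar F_2(\hat y_{k-2})$ for $k\ge2$.

Put $S=Q+3$ and $a=50S$. Let $\bar f(y)=4y$ for $|y|\le a$, and $\bar f(y)=0$ otherwise. Apply Proposition 1 to $\bar O$ and
$$\bar G_1=\bar F_1+\bar f,\qquad \bar G_2=\bar F_2-4\bar F_1,\qquad \bar G_3=-4\bar F_2 .$$
**The resulting queue is the queue of Theorem 1.**

The interpolants $F_1,F_2,O$ agree with $\bar F_1,\bar F_2,\bar O$ within $1/20$ of the cells. They vanish outside $[-S,S]$, and $\sup|F_1|+\sup|F_2|\le S$.

The interpolant $f$ equals $4y$ between two grid points $a_-,a_+$ within $1/50$ of $-a$ and $a$. On each side it drops linearly to zero over one grid interval. Let $\mathcal Z$ be the union of the two closed half-lines on which it vanishes.

### 6.2 The timer

Consider any sequence $(y_k)$ and define
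$$\varepsilon_k=y_k-\sum_{j=1}^3G_j(y_{k-j}),\qquad u_k=F_1(y_{k-1})+F_2(y_{k-2}),\qquad w_k=y_k-u_k .$$
Thus $\varepsilon_k$ is the error in (6), and $w_k$ is the error in the simulation of the machine. We call $k$ a *restart* if $w_{k-1}\in\mathcal Z$.

**Lemma 2.**

1. *If $|\varepsilon_{k-1}|,|\varepsilon_{k-2}|\le1$, then $w_k=f(w_{k-1})+\varepsilon_k$.*
2. *Let $k$ be a restart, let $3\cdot4^h\nu\le1/20$, and suppose $|\varepsilon_i|\le\nu$ for $k-3\le i\le k+h$. Then none of $k+1,\dots,k+h$ is a restart, and $O(y_{k+j})=O(\hat y_j)$ for $0\le j\le h$.*

*Proof.* By the choice of the $G_j$,
$$w_k=f(y_{k-1})-4u_{k-1}+\varepsilon_k .$$
If $u_{k-1}=0$, this is part 1. It is also part 1 if $|w_{k-1}|\le40S$, since $f$ is then linear at both $w_{k-1}$ and $y_{k-1}$. If $u_{k-1}\ne0$, then $|y_{k-2}|\le S$ or $|y_{k-3}|\le S$. The corresponding $|w|$ is at most $2S$. At most two linear steps then give $|w_{k-1}|\le32S+5\le40S$.

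For part 2, we have $|w_{k-1}|\ge a$. By part 1 this forces $|w_{k-2}|>2S$. So $y_{k-1}$ and $y_{k-2}$ lie outside the supports of $F_1$ and $F_2$. Part 1 also gives $w_k=\varepsilon_k$, and hence $|w_{k+j}|\le2\cdot4^j\nu$.

Near each cell, $F_1$ is constant and $F_2$ has slope at most $4$. Inductively,
$$|y_{k+j}-\hat y_j|\le 2\cdot4^j\nu+4\cdot3\cdot4^{j-2}\nu\le3\cdot4^j\nu\le1/20 .$$
The claims follow. ∎

So errors grow faster in the timer than in the stacks. The next lemma shows that the timer reaches $\mathcal Z$ from a fixed proportion of any interval.

**Lemma 3.** *Every interval $I$ contains an interval $I^*$ of length at least $|I|/60$ with the following property. For some $h\ge0$, the map $f$ is affine with slope at least $4$ in absolute value on $f^j(I^*)$ for all $j<h$, and $f^h(I^*)\subset\mathcal Z$. If $h\ge1$, then $4^h|I^*|\le8a$.*

*Proof.* Iterate $I$ until it lies in $\mathcal Z$ or contains one of the four breakpoints of $f$. This happens because lengths grow by a factor of at least $4$ until then. In the second case, keep the longest of the at most five pieces cut out by the breakpoints. Unless it lies in $\mathcal Z$, its image lies in $[4a_-,4a_+]$ and has $0$, $4a_-$ or $4a_+$ as an endpoint.

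If the endpoint is $4a_\pm$, a subinterval of at least a third of its length lies in $\mathcal Z$. If the endpoint is $0$, shorten the interval by a factor of at most $4$ so that its other endpoint is $4^{1-i}a_\pm$ for an integer $i\ge0$. After $i$ more steps the first case applies. Pull the final interval back to $I$. The bound on $h$ follows by comparing lengths. ∎

## 7 Proof of Theorem 1

Multiply the thresholds by a common denominator, so that they and the level $c-1/4$ correspond to whole numbers of jobs. This changes $\log n$ by a constant, which affects (1) by an effective $o(1)$ term. We keep the notation of Section 4 and let $n$ run through multiples of that denominator.

Constants $C,C_0,C_1$ depend on the parameters of the queue, but not on $n$. All constants and error terms below can be computed from those parameters.

### 7.1 The embedded chain

Define cycles of the stochastic queue as in Section 4.2. Let $X_k$ be the scaled content at the start of cycle $k$, with each job represented by its mean size. Heavy jobs are admitted only below level $c$, so $X_k\in\mathcal X$. The $X_k$ form a finite Markov chain. Put $\nu_k=\|X_{k+1}-\Gamma X_k\|$.

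**Lemma 4.** *The map $\Gamma$, the length of a fluid cycle and the amount it serves are Lipschitz on $\mathcal X$. For all $x>0$,*
$$\mathbb P(\nu_k>x/\sqrt n\mid X_k)\le Ce^{-x^2/C}.$$
*Uniformly in $X_k$, the scaled paths during the cycle, its length and the amount served differ from their fluid counterparts by $O(1/\sqrt n)$ in probability.*

**Lemma 5.** *If $R$ is large enough in terms of $\beta$, the scaled cycle length and amount served have second moments bounded uniformly in $n$ and $X_k$.*

These lemmas are proved in Appendices A and B.

Take $(X_k)_{k\in\mathbb Z}$ stationary, put $y_k=y(X_k)$, and define $\varepsilon_k$ and $w_k$ as in Section 6.2. Comparing with the fluid orbit of $X_{k-10}$ gives
$$|\varepsilon_k|\le C(\nu_{k-10}+\dots+\nu_{k-1}). \tag{12}$$

The throughput is the mean amount served per cycle divided by the mean cycle length. It also equals $5(1-P_n)$. Proposition 1, Lemmas 4 and 5 and stationarity therefore give
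$$\frac1{1-P_n}=\frac{5}{\Pi}\big(\tau_0+\tau_1\,\mathbb E\,O(y_0)\big)+o(1). \tag{13}$$
It remains to find $\mathbb E\,O(y_0)$. Let $k_n=\lfloor\log_{16}n\rfloor$.

### 7.2 Restarts occur on time

**Lemma 6.** *For every $\vartheta>0$ there is a $C_\vartheta$ such that, for large $n$, any given $k_n+C_\vartheta$ consecutive indices contain a restart with probability at least $1-\vartheta$.*

*Proof.* We first show that the timer can be moved by a prescribed amount of order $1/\sqrt n$, with probability bounded below.

Condition on $X_0$. Let $\bar w$ be the value of $w_{11}$ along its fluid orbit. Fix $b>0$ and a target $w^*\in[\bar w,\bar w+b/\sqrt n]$. By Proposition 1, adding a charge $e=O(b/\sqrt n)$ to the word of $\Gamma^{11}X_0$ changes $\bar w$ to $w^*$. Call the modified content $W^*$.

In the fluid cycle from $\Gamma^{10}X_0$, positions $[2,5/2]$ of the word are written in zone 4, at constant rate, during a time interval determined by $X_0$. Define a second law $\mathbb Q$ as follows. During the corresponding interval of stochastic cycle 10, relabel each class-2 arrival as class 3, independently with probability $\upsilon$. Choose $\upsilon=O(b/\sqrt n)$ so that the mean added work along the fluid path is $Re$.

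This changes two Poisson rates by $O(b/\sqrt n)$ for a time $O(n)$. So $d\mathbb Q/d\mathbb P$ has a second moment bounded in terms of $b$.

With probability tending to one, the queue is below level $c$ throughout this interval, and the relabeled jobs are not served during the cycle. The relabeling then has no effect on the queue length during the cycle. There are $O(\sqrt n)$ relabeled jobs, with fluctuations $O(n^{1/4})$. Their effect on $X_{11}$ is therefore $W^*-\Gamma^{11}X_0$, up to $o(1/\sqrt n)$ in probability.

By Lemma 4, there is thus a $C_0$, **independent of $b$**, such that for large $n$ the following hold together with $\mathbb Q$-probability at least $1/2$:

- $\nu_j\le C_0/\sqrt n$ for $0\le j\le9$;
- $\|X_{11}-W^*\|\le C_0/\sqrt n$;
- $\nu_{11+j}\le C_02^j/\sqrt n$ for all $j\ge0$.

The fluid orbit of $W^*$ satisfies (6). Using this for $j\le10$, and (12) for $j>10$, we obtain a $C_1$ independent of $b$ such that on this event
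$$|\varepsilon_{10}|,|\varepsilon_{11}|\le1,\qquad |w_{11}-w^*|\le \frac{C_1}{\sqrt n},\qquad |\varepsilon_{11+j}|\le \frac{C_12^j}{\sqrt n}\quad(j\ge1). \tag{14}$$
By the Cauchy–Schwarz inequality, (14) has $\mathbb P$-probability at least some $p_*>0$ that depends on $b$, but not on $n$ or $X_0$.

Now set $b=240C_1$. Let $w^*$ be the midpoint of the interval $I^*$ that Lemma 3 gives for $I=[\bar w,\bar w+b/\sqrt n]$. The half-length of $f^j(I^*)$ is at least $2C_14^j/\sqrt n$, and $h\le k_n+C$. For $j\le h$ the errors in (14) are at most $1$, so Lemma 2(1) applies.

By induction on $j\le h$, the distance from $w_{11+j}$ to $f^j(w^*)$, divided by that half-length, is at most
$$\sum_{i=0}^j\frac{C_12^i}{2C_14^i}<1 .$$
Hence $w_{11+h}\in\mathcal Z$. So (14) forces a restart within $k_n+C$ cycles.

Finally, we repeat the trial. Call it a *success* if (14) holds for $j\le j_0$. This is decided within $j_0+11$ cycles. It has conditional probability at least $p_*$, whatever $j_0$ is. Among $i_0$ consecutive trials, one succeeds with probability at least $1-(1-p_*)^{i_0}$.

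By (12) and Lemma 4, the probability that any of these trials violates (14) for some $j>j_0$ is at most $i_0C\sum_{j>j_0}e^{-4^j/C}$. Choose first $i_0$, and then $j_0$. ∎

### 7.3 Completion of the proof

Let $\nu=(\log n)/\sqrt n$ and $h=k_n-\lceil\log_4(100\log n)\rceil$. Then $3\cdot4^h\nu\le1/20$ and $h/k_n\to1$. By (12) and Lemma 4, we have $|\varepsilon_i|\le\nu$ for all $|i|\le2k_n$ with probability $1-o(1/k_n)$.

Let $p_r$ be the stationary probability that a given index is a restart. By Lemma 2(2), outside an event of probability $o(1/k_n)$, at most one of $-h,\dots,0$ is a restart. Hence $(h+1)p_r\le1+o(1)$. Lemma 6 gives $(k_n+C_\vartheta)p_r\ge1-\vartheta$ for every $\vartheta$. So $(h+1)p_r\to1$.

Outside the same event, a restart at $-j$ with $0\le j\le h$ implies $O(y_0)=O(\hat y_j)$. As $0\le O\le1$,
$$\mathbb E\,O(y_0)=\frac1{h+1}\sum_{j=0}^hO(\hat y_j)+o(1)=\mu\big(\lfloor\log_{256}n\rfloor\big)+o(1),$$
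because one machine step takes two operations. With (13), this proves (1) for $\alpha_0=5\tau_0/\Pi$ and $\alpha_1=5\tau_1/\Pi$.

The number of classes depends only on $\Phi$, which can be chosen in terms of the number of states. ∎

## 8 Conclusions and future work

With Poisson arrivals and exponential service, a threshold queue under preemptive LCFS is solved by detailed balance. Under FCFS, the same queue can run an arbitrary computation for a number of steps that grows with the buffer size. No algorithm can therefore compute its large-buffer loss probability or solve its dimensioning problem in general.

Our construction uses many classes, widely separated rates and a small $\alpha_1$. It leaves open what happens with two or three classes. It also says nothing about the large-buffer limit for a single common threshold with marked Markovian arrivals. Another direction is to find natural conditions on the $b_\ell$ under which the FCFS and LCFS limits agree.

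## Appendix A: Proof of Lemma 4

Let $\lambda(q)$ and $\rho(q)$ be the step functions equal to $\lambda_j$ and $\rho_j$ in zone $j$. Construct the admitted class-$\ell$ jobs from a marked Poisson process whose clock runs only while $q<\theta_\ell$. Denote the scaled stochastic paths by $\tilde A,\tilde B,\tilde D,\tilde q$.

Fix a horizon that exceeds all fluid cycle lengths by one. By the maximal Chernoff inequality, the following hold for $\varepsilon\le1$ with probability at least $1-Ce^{-n\varepsilon^2/C}$:

- The actual cumulative work of the initial jobs is within $\varepsilon$ of $X_k$.
- $\tilde A-\tilde A(0)$ is within $\varepsilon$ of $\int\lambda(\tilde q)\,dt$.
- The admitted work, both actual and mean, is within $\varepsilon$ of $\int\rho(\tilde q)\,dt$.

We may assume that $\varepsilon\ge1/n$ is small. Let $(A,B,D,q)$ be the fluid solution from any $W\in\mathcal X$ within $\varepsilon$ of $X_k$. The initial content gives $\tilde D-D=O(\varepsilon)$ on $[0,1]$. Suppose this holds on $[0,t]$.

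Put $\Delta=\int\lambda(\tilde q)\,dt-(A-A(0))$. Then $\tilde q-q=\Delta+O(\varepsilon)$. Whenever $\Delta>C\varepsilon$ we have $\tilde q>q$, and so $\Delta'\le0$ because $\lambda$ is nonincreasing. The symmetric statement also holds. Hence $\tilde A-A$ and $\tilde q-q$ are $O(\varepsilon)$ on $[0,t]$.

Split $[0,t]$ into a bounded number of intervals, on each of which $q$ varies by less than a third of the smallest zone width. On each interval, $q$ and $\tilde q$ stay in the same two adjacent zones, counting $q\ge\theta_1$ as zone $0$. There the work rate is one fixed affine function of the job rate, for both processes. So $\tilde B-B=O(\varepsilon)$ as well.

The actual and mean cumulative work functions are therefore within $O(\varepsilon)$ of $W$, up to position $\tilde A(t)$. The density is at least $1/4$ and the fluid workload exceeds $5/4$. So the server stays busy and $\tilde D-D=O(\varepsilon)$ on $[0,t+1]$. A bounded number of such steps covers the horizon.

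The two crossings that define a cycle have speeds bounded away from zero (Section 4.2). So the cycle lengths, amounts served and final contents also differ by $O(\varepsilon)$. The same argument applied to two fluid solutions gives the Lipschitz statements. Since $\nu_k$ is bounded, the tail estimate extends to all $x$. ∎

## Appendix B: Proof of Lemma 5

Here time and queue length are unscaled. We prove two estimates, in which $t_1$ may depend on all parameters.

- **(a)** Start with at least $2cn$ jobs. With probability at least $1-Ce^{-c_0n}$, the queue falls to $(c-1/4)n$ and returns to $2cn$ within time $t_1n$. The constant $c_0>0$ depends only on $\beta$.
- **(b)** From any state, the queue holds at least $2cn$ jobs at some time before $t_1n$ with probability at least $\frac14e^{-32n/(\lambda_2R)}$.

*Proof of (a).* Each step below uses a Chernoff bound with an exponent that depends only on $\beta$.

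While at least $cn$ jobs are present, only light jobs are admitted, and their load is below $1/100$. So the queue falls to $cn$ within time $O(n)$. At that moment at least $cn$ jobs have left, so all jobs present are light.

The first $n$ of these jobs are served within time $1.1\beta n$. In that time classes 1 to 3 bring at most $0.6n$ arrivals. Hence the queue reaches $(c-1/4)n$.

All $cn$ of these jobs are served within time $2\beta cn$, during which at most $n$ light jobs arrive. The last $n$ of them take time at least $n/5$. In the first $n/5$ time units of that period, at least $c_1n$ class-3 jobs arrive, where $c_1=1/(20\beta)$. Either all of them are admitted, or the queue reaches $cn$ and then holds at least $(c-2)n$ heavy jobs. So at least $c_1n$ heavy jobs are present when the last of the $cn$ light jobs leaves.

These heavy jobs occupy positions among the first $cn$, and they need time at least $c_1Rn/2$. So at most $cn$ jobs leave in the next $c_1Rn/2$ time units. If $\lambda_2c_1R/2\ge48$, at least $3cn$ light jobs arrive in that time. The queue therefore reaches $2cn$.

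*Proof of (b).* If a heavy job is present, one is in service after a mean time $O(n)$. If none is present, then after a mean time $O(n)$ either a heavy job is admitted or the queue empties. In the latter case the next arrival is heavy with probability above $0.9$. So with probability at least $1/2$, a heavy job is in service within time $O(n)$.

Its remaining service time exceeds $4cn/\lambda_2$ with probability at least $e^{-32n/(\lambda_2R)}$. During that time, light arrivals raise the queue to $2cn$ with probability at least $1/2$.

*Conclusion.* Put $p_1=\frac18e^{-32n/(\lambda_2R)}$. For large $n$, (b) followed by (a) ends the current cycle within time $2t_1n$ with probability at least $p_1$, from any state. Applying (a) first,
$$\mathbb P\big(\text{cycle length}>(1+2j)t_1n\big)\le Ce^{-c_0n}(1-p_1)^j,\qquad j\ge0 .$$
The scaled second moment is thus $O(1+e^{-c_0n}/p_1^2)$. This is bounded once $R>64/(\lambda_2c_0)$, a condition that involves only $\beta$.

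The number served in a cycle equals the number admitted. It is at most the number of points of a rate-5 Poisson process up to the end of the cycle, which is a stopping time. Its scaled second moment is therefore bounded as well. ∎
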